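\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathbb{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cl}{\operatorname{cl}}

\title[Classification of rational CSK families]{A classification of Cauchy-Stieltjes Kernel families with polynomial or rational variance functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the Cauchy-Stieltjes kernel families with rational pseudo-variance function. Up to a M\"obius change of the mean, they correspond bijectively to finite chains of rational functions that increase on $[-1,1]$. In particular, standardized generating measures with polynomial variance function, other than two-point laws, correspond bijectively to polynomials that increase on $[-1,1]$. We deduce that the free cumulant sequences $(0,1,\kappa_3,\dots,\kappa_n,0,0,\dots)$ form a topological closed ball of dimension $n-2$. We also determine when the domain of means of a polynomial variance function can be extended by adding an atom.
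\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to find all Cauchy-Stieltjes Kernel (CSK) families whose variance function is a polynomial, of any degree, or whose pseudo-variance function is rational. The idea comes from the extension of the domain of means introduced by Bryc, Fakhfakh and Hassairi \cite{BFH}, in which the new members of the family acquire an atom. For a polynomial variance function, the position of this atom turns out to be, in a suitable coordinate, a polynomial $p$. We show that $p$ determines the standardized family, and that it is subject to a single constraint: it has to increase on $[-1,1]$.

For natural exponential families, the quadratic and cubic variance functions were listed by Morris \cite{Mor} and by Letac and Mora \cite{LM}. For CSK families, the quadratic case is in \cite{Bryc} and the cubic cases are in \cite{BH,BFM}. It is shown in \cite{BFM} that for compactly supported measures the problem amounts to recognizing $R$-transforms. Bercovici and Voiculescu \cite{BV95} found polynomial $R$-transforms of every degree. Chistyakov and G\"otze \cite{CG} gave a criterion, in terms of a level curve, for a given polynomial to be an $R$-transform, and worked it out for four cumulants. M{\l}otkowski \cite{Mlo} gave a sufficient condition for rational functions. We know of no earlier parametrization of all solutions beyond degree four.

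Theorem \ref{T:rat} gives such a parametrization for all rational pseudo-variance functions, with no moment assumptions. Section \ref{S:poly} specializes it to polynomials, describes the set of solutions, and recovers the variance function from $p$ as a limit of least squares problems. These results do not take the form of inequalities for the coefficients. Section \ref{S:ext} returns to the extension problem and supplies a condition that is missing from \cite[Theorem 4.1]{BFH}.

The method is conformal welding. The curve along which we cut appears, for Laurent polynomials, in \cite{CG,SS}. The closest results that we know in function theory identify the weldings of polynomial and rational lemniscates \cite{EKS,You}.

We follow the notation of \cite{BH,BFH}. Let $\nu$ be a non-degenerate probability measure with $A=\sup\operatorname{supp}\nu<\infty$, let $B=\max\{0,A\}$, and put
\begin{equation}\label{E}
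G(z)=\int\frac{\nu(dx)}{z-x},\qquad E(z)=z-\frac1{G(z)}.
\end{equation}
The CSK family generated by $\nu$ consists of the probability measures proportional to $(z-x)^{-1}\nu(dx)$ with $z>B$. Such a measure has mean $E(z)$. The function $E$ is strictly decreasing on $(A,\infty)$, and it maps $(B,\infty)$ onto the domain of means $(m_0,m_+)$, where $m_0=\int x\,\nu(dx)\ge-\infty$. Its inverse is
\begin{equation}\label{h}
h(m)=m+\frac{\V(m)}m,
\end{equation}
and this formula defines the pseudo-variance function $\V$. If $m_0$ is finite, then the member of the family with mean $m$ has variance
\begin{equation}\label{v}
v(m)=(m-m_0)(h(m)-m).
\end{equation}

We write $\C^\pm$ for the open half-planes, $\widehat\R=\R\cup\{\infty\}$, and $\HH^\pm=\C^\pm\cup\widehat\R$. Closures are taken in the Riemann sphere $\widehat\C$. We will use the following form of Nevanlinna's theorem.

\begin{proposition}[{\cite[Section 5]{BV93}}]\label{P:Nev}
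A function $E$ on $\C^+$ has the form \eqref{E} for a non-degenerate probability measure $\nu$ on $\R$ if and only if it is holomorphic, $E(\C^+)\subset\C^-$, and $E(iy)/y\to0$ as $y\to\infty$.
\end{proposition}

\begin{remark}\label{R:basic}
Two standard facts complete this statement.
\begin{itemize}
\item[(i)] If $E$ extends continuously to a half-line $(c,\infty)$ with finite real values, then the support of $\nu$ is bounded from above. Indeed, $E$ is analytic and decreasing there, so $G$ is analytic and real for large $x$.
\item[(ii)] The support is compact if and only if $E$ is analytic at $\infty$. If in addition $\nu$ is \emph{standardized}, that is, has mean $0$ and variance $1$, then $E$ is the Cauchy transform of a compactly supported probability measure $\rho$. Every such $\rho$ occurs. Hence $h(m)-1/m=\sum_{j\ge1}\kappa_jm^{j-1}$, where $\kappa_j$ are the free cumulants of $\rho$; compare \cite[Section 2]{BFM}.
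\end{itemize}
\end{remark}

\section{Rational pseudo-variance functions}

\subsection{Example: the semicircle family}
For the standard semicircle law, $h(m)=m+1/m$. The function $E$ maps $\C^+$ onto the lower half of the unit disc, and its boundary values carry the support $[-2,2]$ onto the lower semicircle. The part of $\C^-$ outside the disc is the image of $\C^-$ under $\Phi(t)=t+\sqrt{t^2-1}$, which carries $[-1,1]$ onto the same semicircle. We have
$$h(\Phi(t))=2t.$$
For $t>1$, the number $m=\Phi(t)$ lies beyond the domain of means. It is the mean of the Marchenko-Pastur law of \cite[Example 3.1]{BFH}, whose atom is at $2t$. We will see that $2t$ can be replaced by any rational function that increases on $[-1,1]$.

\subsection{General approach}

\begin{definition}
We call $\nu$ \emph{rational} if $\V$ agrees on $(m_0,m_+)$ with a rational function. We then regard $h$ as a real rational map of $\widehat\C$. Two rational measures $\nu$ and $\tilde\nu$ have the same \emph{type} if $\tilde E=L\circ E$ for a real M\"obius map $L$ with positive determinant. In this case $\tilde h=h\circ L^{-1}$.
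\end{definition}

\begin{definition}
A \emph{chain} is a sequence $(p_1,\dots,p_k)$, $k\ge0$, of real rational functions, called \emph{links}. Each link is finite and strictly increasing on $(-1,1]$, and the numbers $a_j=p_j(-1+)$ and $b_j=p_j(1)$ satisfy
\begin{equation}\label{ab}
-\infty\le a_1<b_1\le a_2<b_2\le\dots\le a_k<b_k<\infty.
\end{equation}
We do not distinguish between $p_j(t)$ and $p_j\big(\frac{t+c}{1+ct}\big)$ with $|c|<1$.
\end{definition}

We first attach a chain to each rational measure.

\begin{proposition}\label{P:cut}
Let $\nu$ be rational and let $U=E(\C^+)$.
\begin{enumerate}
\item[(i)] $E$ extends to a homeomorphism of $\HH^+$ onto $\cl U$, with $h\circ E=\mathrm{id}$. The set $S=\{x\in\widehat\R:E(x)\in\C^-\}$ is a union of $k\ge0$ intervals $(a_j,b_j)$ that satisfy \eqref{ab}.
\item[(ii)] $\C^-\setminus\cl U$ has $k$ components $D_1,\dots,D_k$. The component $D_j$ is a Jordan domain bounded by $\gamma_j=E([a_j,b_j])$ and an arc of $\widehat\R$. The sets $\cl U$ and $\cl D_j\setminus\gamma_j$, $1\le j\le k$, partition $\HH^-$.
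\item[(iii)] Let $\Phi_j:\C^-\to D_j$ be a conformal map whose extension to $\HH^-$ takes $[-1,1]$ onto $\gamma_j$. Then the functions $p_j=h\circ\Phi_j$ are rational and form a chain with endpoints $a_j,b_j$. Moreover,
\begin{equation}\label{weld}
\Phi_j(t)=E(p_j(t)),\qquad -1\le t\le1.
\end{equation}
\item[(iv)] Apart from finitely many atoms, located at real solutions of $E(x)=x$, the measure $\nu$ has the density
$$\frac{-\operatorname{Im}E(x)}{\pi|x-E(x)|^2}\,1_S(x).$$
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The identity $h(E(z))=z$ holds on $(B,\infty)$, hence on $\C^+$. The cluster set of $E$ at a point $x\in\widehat\R$ is connected and lies in the finite set $h^{-1}(x)$, so it is a single point. Thus $E$ extends continuously to $\HH^+$. The identity persists, so the extension is injective.

The set $S$ is open and contained in $(-\infty,A)$. Suppose that $x\notin S$ and that $E(x)$ is not a critical point of $h$. Near $x$, the function $E$ is then a local inverse of $h$ at a point of $\widehat\R$, and such an inverse maps $\widehat\R$ into $\widehat\R$. So $x\notin\partial S$. It follows that $\partial S$ consists of critical values of $h$, and is finite.

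(ii) The arcs $\gamma_j$ are crosscuts of $\C^-$ with disjoint interiors. They divide $\C^-$ into $k+1$ Jordan domains, and each of them borders exactly two of these domains. Since $\partial U\cap\C^-=E(S)$, the set $U$ is one of the domains, and it borders every $\gamma_j$. Therefore each of the other $k$ domains borders exactly one crosscut. The last claim follows because the closures of the two sides of a crosscut meet only along the crosscut.

(iii) By Carath\'eodory's theorem, Riemann maps onto $D_j$ extend to homeomorphisms of the closures. So $\Phi_j$ exists, and it is unique up to the substitutions $t\mapsto(t+c)/(1+ct)$. The function $p_j=h\circ\Phi_j$ is meromorphic in $\C^-$, is continuous from $\HH^-$ to $\widehat\C$, and maps $\widehat\R$ into $\widehat\R$. By the reflection principle it is a real rational function. On $[-1,1]$ it equals $E^{-1}\circ\Phi_j$. This gives \eqref{weld} and shows that $p_j$ is a homeomorphism onto $[a_j,b_j]$.

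To see that $p_j$ increases, choose $t\in(-1,1)$ such that $p_j'(t)\ne0$ and $h$ is injective near $\Phi_j(t)$. Suppose $p_j'(t)<0$. Then $p_j(w)\in\C^+$ for $w\in\C^-$ near $t$. The points $\Phi_j(w)\in D_j$ and $E(p_j(w))\in U$ are distinct, are close to $\Phi_j(t)$, and have the same image under $h$. This is a contradiction.

(iv) A solution of $E(x)=x$ also solves $h(x)=x$, and $h\neq\mathrm{id}$ because $h(U)=\C^+$. So there are finitely many solutions. Elsewhere on $\R$, the function $G=1/(z-E)$ has finite continuous boundary values, and the Stieltjes inversion formula applies.
\end{proof}

We call $(p_1,\dots,p_k)$ \emph{the chain of $\nu$}. The next lemma compares its branching with that of $h$.

\begin{lemma}\label{L:deg}
We have $\deg h=1+\sum_j\deg p_j$. Suppose in addition that $k=1$ and that $p_1$ has local degree $\ell$ at $t\in[-1,1]$. Then the local degree of $h$ at $E(p_1(t))$ is $\ell+1$ if $t=\pm1$, and is $(\ell+1)/2$ if $|t|<1$.
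\end{lemma}

\begin{proof}
Let $z\in\C^+$. By Proposition \ref{P:cut} and symmetry, the solutions of $h(m)=z$ are $E(z)$, together with one point for each $j$ and each solution $w$ of $p_j(w)=z$. This point is $\Phi_j(w)$ if $w\in\C^-$, and it is $\overline{\Phi_j(\bar w)}$ if $w\in\C^+$. Counting for generic $z$ gives the first claim.

Now let $k=1$ and $z\to x=p_1(t)$. Besides $E(z)$, only the $\ell$ solutions $w$ that tend to $t$ can produce points that tend to $E(x)$. If $t=\pm1$, then $E(x)\in\widehat\R$, and all of them do. If $|t|<1$, then $E(x)\in\C^-$, and only those in $\C^-$ do. Since $p_1$ increases through $t$, the number $\ell$ is odd, and exactly $(\ell-1)/2$ of these solutions lie in $\C^-$.
\end{proof}

Our main result is that the chain can be prescribed arbitrarily and is a complete invariant.

\begin{theorem}\label{T:rat}
Assigning to $\nu$ its chain gives a bijection between the types of rational generating measures and the chains.
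\end{theorem}

\begin{proof}
Replacing $E$ by $L\circ E$ replaces $\Phi_j$ by $L\circ\Phi_j$ and $h$ by $h\circ L^{-1}$. So the chain depends only on the type.

\emph{Injectivity.} Let $\nu$ and $\tilde\nu$ have the same chain. Choose the conformal maps so that $h\circ\Phi_j=\tilde h\circ\tilde\Phi_j=p_j$. Define $L:\C^-\to\C^-$ as $\tilde E\circ E^{-1}$ on $\C^-\cap\cl U$, and as $\tilde\Phi_j\circ\Phi_j^{-1}$ on $\C^-\cap\cl D_j$. By \eqref{weld} these definitions agree on the overlaps, so $L$ is a continuous bijection. Since $\tilde h\circ L=h$, the map $L$ is holomorphic off a finite set, and hence everywhere in $\C^-$. It is therefore a real M\"obius map with positive determinant, and $\tilde E=L\circ E$.

\emph{Surjectivity.} Let $(p_1,\dots,p_k)$ be a chain. Take $\HH^+$ and $k$ copies $\HH_1^-,\dots,\HH^-_k$ of $\HH^-$. Identify each $t\in[-1,1]\subset\HH^-_j$ with $p_j(t)\in\HH^+$. Each step attaches a closed disc along a boundary arc, so the resulting space $X$ is a closed topological disc. Let $F:X\to\widehat\C$ be the identity on $\HH^+$ and $p_j$ on $\HH_j^-$. Then $F$ is continuous and $F(\partial X)\subset\widehat\R$. Let $Y$ be the sphere obtained by doubling $X$ along its boundary, and let $\sigma$ be the involution that exchanges the two copies of $X$. Extend $F$ to $Y$ by $F\circ\sigma=\bar F$.

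Let $Z$ be the finite set that consists of all $a_j,b_j$ and all critical values of the links. We claim that $F$ is a local homeomorphism at each point $y\notin F^{-1}(Z)$. We may assume that $y\in X$. If $y$ is not on one of the $k$ seams, then it has a neighborhood in the sphere formed by one piece and its mirror image, and there $F$ is the identity or $p_j$. If $y$ is the point $t\sim p_j(t)$ of a seam, then $|t|<1$ and $p_j'(t)>0$. So $p_j$ maps a lower half-neighborhood of $t$ homeomorphically onto a lower half-neighborhood of $p_j(t)$, and $\HH^+$ supplies the upper half. This proves the claim.

Since $Y$ is compact, $F$ is a finite covering over $\widehat\C\setminus Z$. The fibers over $Z$ are finite, and their points have connected punctured neighborhoods. Each of these points therefore has a punctured neighborhood that is a connected finite covering of a punctured disc, and there $F$ has the form $w\mapsto w^\ell$. Thus $Y$ has a complex structure for which $F$ is holomorphic and $\sigma$ is antiholomorphic.

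By the uniformization theorem, $Y$ is the Riemann sphere. An antiholomorphic involution of the sphere that has fixed points is conjugate to $w\mapsto\bar w$. Hence there is a biholomorphic map $W:Y\to\widehat\C$ with $W\circ\sigma=\overline W$. After composing $W$ with a real M\"obius map, we may assume that $W(X)=\HH^-$ and that $W$ is finite at the point $\infty\in\HH^+$. Put
$$h=F\circ W^{-1},\qquad E=W|_{\HH^+},\qquad \Phi_j=W|_{\HH_j^-}.$$
Then $h$ is a real rational function, $h\circ E=\mathrm{id}$, and $h\circ\Phi_j=p_j$. The maps $E$ and $\Phi_j$ are conformal in the open half-planes and take them into $\C^-$. Near $\infty$ the function $E$ is bounded, and $E(x)$ is real for large positive $x$. By Proposition \ref{P:Nev} and Remark \ref{R:basic}(i), $E$ comes from a measure $\nu$ with support bounded from above. This measure is rational because $h\circ E=\mathrm{id}$.

Finally, the points of $\widehat\R\subset\HH^+$ that are interior to $X$ are exactly those of $\bigcup_j(a_j,b_j)$, so this union is $S$. The components of $\C^-\setminus\cl U$ are the sets $\Phi_j(\C^-)$. Hence the chain of $\nu$ is $(p_1,\dots,p_k)$.
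\end{proof}

\begin{remark}\label{R:type}
Each type depends on three real parameters. Let $\ell$ be the order of the pole of $h$ at $E(\infty)$. If $\ell=1$, then $S$ is bounded, by the proof of Proposition \ref{P:cut}(i). Conversely, if $S$ is bounded, then $E$ extends meromorphically across $\infty$ by reflection, so $\ell=1$. For every $L$ we have $L(E(z))=O(|z|^{1/\ell})$ as $z\to\infty$. By Proposition \ref{P:Nev}, all real M\"obius maps $L$ with positive determinant therefore produce generating measures, except those with $L(E(\infty))=\infty$ when $\ell=1$.

If $S$ is bounded, the standardized members of the type form a one-parameter family $E/(1-cE)$, $c\in\R$. By Remark \ref{R:basic}(ii), Theorem \ref{T:rat} thus also classifies the compactly supported measures with rational $R$-transform, which were studied in \cite{Mlo}.
\end{remark}

\subsection{Applications}

\begin{example}
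The empty chain gives $\deg h=1$, that is, the two-point laws. A link of degree one is determined by its interval $(a_j,b_j)$. So there is exactly one type with $\deg h=2$ for each bounded interval and for each half-line $(-\infty,b)$. The quadratic, cubic and iterated families computed in \cite[Section 2.3]{BFH} all have $\deg h\le2$.

More generally, $S$ has at most $\deg h-1$ components. For each system of intervals \eqref{ab}, exactly one type attains this bound.
\end{example}

\begin{example}[Families without a mean]
Suppose that $m_0=-\infty$ and that $\V$ is a polynomial with $\V(0)=0$. Then $h$ is a polynomial of degree $d\ge2$, and its only pole is $E(\infty)\in\cl U$. Every link has a pole $t\in\HH^-$, and $\Phi_j(t)$ must then lie in $\cl U\cap\cl D_j=\gamma_j$. This forces $j=1$ and $t=-1$. So there is a single link, of degree $d-1$, with its only pole at $-1$. Conversely, for such a link the only pole of $h$ is $E(\infty)$, and by Remark \ref{R:type} we may move it to $\infty$.

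In the variable $s=(t-1)/(t+1)$ the link becomes a polynomial. Hence these functions $h$, up to increasing affine changes of $m$, correspond bijectively to the polynomials of degree $d-1$ that increase on $(-\infty,0]$, up to dilations of $s$. The case $d=2$ is the cubic class of \cite{BH}.
\end{example}

\section{Polynomial variance functions}\label{S:poly}

Suppose that $m_0$ is finite and that $v$ is a polynomial. By \eqref{v}, the pole of $h$ at $m_0=E(\infty)$ is simple. So $E$ is analytic at $\infty$ and the support is compact. After an affine change of variable we may assume that $\nu$ is standardized. We then write
\begin{equation}\label{kappa}
v(m)=1-m^2+\sum_{j=1}^n\kappa_jm^j,\qquad h(m)=\frac1m+\sum_{j=1}^n\kappa_jm^{j-1}.
\end{equation}
By Remark \ref{R:basic}(ii), $v$ is a variance function exactly when $(\kappa_1,\dots,\kappa_n,0,\dots)$ is the sequence of free cumulants of a probability measure $\rho$. The point masses $\rho$ correspond to the two-point laws $\nu$.

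\subsection{The classification}

\begin{theorem}\label{T:poly}
The standardized generating measures with polynomial variance function, other than two-point laws, correspond bijectively to the real polynomials $p$ that are strictly increasing on $[-1,1]$. The chain of $\nu$ is $(p)$, and the following hold.
\begin{enumerate}
\item[(i)] $\deg p=\deg(v(m)+m^2)-1$.
\item[(ii)] Replacing $p$ by $\alpha p+\beta$, $\alpha>0$, replaces $\rho$ by its image under $x\mapsto\alpha x+\beta$.
\item[(iii)] The measure $\rho$ has a continuous density, which is positive exactly on $(a,b)=(p(-1),p(1))$. For $|t|<1$, the density is analytic at $p(t)$ if and only if $p'(t)\ne0$. If $p'$ vanishes to order $r\ge0$ at $t=\pm1$, then near $p(t)$ the density on $(a,b)$ is comparable to $|x-p(t)|^{1/(r+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be such a measure. The poles of $h$ are $0=E(\infty)$, which is simple, and $\infty$. By Remark \ref{R:type}, $S$ is bounded. Since $\deg h\ge2$, the chain is not empty. Each link has a pole $t\in\HH^-\setminus[-1,1]$. Then $\Phi_j(t)$ is a pole of $h$ in $\cl D_j\setminus\gamma_j$, so it equals $\infty$. These sets are disjoint, so $k=1$. Moreover, the link has only one pole, and it lies in $\widehat\R\setminus[-1,1]$. Exactly one substitution $t\mapsto(t+c)/(1+ct)$ moves this pole to $\infty$. So the link has exactly one polynomial representative $p$. We write $\Phi$ for the corresponding conformal map; it fixes $\infty$.

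Conversely, let $p$ be given. By Theorem \ref{T:rat} there is exactly one type with chain $(p)$. For a measure of this type, the poles of $h$ are the two distinct points $E(\infty)$ and $\Phi(\infty)$ of $\widehat\R$, and the first of them is simple. Exactly one real M\"obius map $L$ with positive determinant satisfies
$$L(E(\infty))=0,\qquad L(\Phi(\infty))=\infty,\qquad \lim_{z\to\infty}zL(E(z))=1.$$
These conditions say precisely that $L\circ E$ belongs to a standardized measure and that $h\circ L^{-1}$ has the form \eqref{kappa}. This proves the bijection.

Part (i) follows from Lemma \ref{L:deg}. The affine image of $\rho$ corresponds to the functions $\alpha h(\alpha m)+\beta$ and $\Phi/\alpha$, which gives (ii).

For (iii), note that $E$ is finite on $\R$, because $h(\infty)=\infty$. So $\rho$ has the density $-\operatorname{Im}E/\pi$. If $h$ has local degree $\ell$ at $E(x)$, then $E(z)-E(x)$ is a convergent series in $(z-x)^{1/\ell}$ with leading term $c(z-x)^{1/\ell}$, $c\neq0$. For $\ell\ge2$, this term has a nonzero imaginary part on at least one side of $x$. At an endpoint, that side must be the side of $(a,b)$. The values of $\ell$ are given by Lemma \ref{L:deg}.
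\end{proof}

By Proposition \ref{P:cut}(iv), the density of $\nu$ is that of $\rho$ divided by $|x-E(x)|^2$. Below we use that $\Phi$ extends by reflection to a conformal map of $\widehat\C\setminus[-1,1]$ onto the exterior of the Jordan curve $\Gamma$ formed by $\gamma_1$ and its mirror image. This extension fixes $\infty$, and $\Phi(w)/w$ has a positive limit there.

For $n\ge3$, let $\mathcal C_n\subset\R^{n-2}$ be the set of $(\kappa_3,\dots,\kappa_n)$ for which $(0,1,\kappa_3,\dots,\kappa_n,0,\dots)$ is the free cumulant sequence of a probability measure. Thus, for $\kappa_2>0$, the polynomial $v$ in \eqref{kappa} is a variance function if and only if $(\kappa_j\kappa_2^{-j/2})_{j\ge3}\in\mathcal C_n$. Let $\Pi_n$ be the convex set of probability densities on $[-1,1]$ that are polynomials of degree at most $n-2$.

\begin{theorem}\label{T:ball}
The map $(\kappa_3,\dots,\kappa_n)\mapsto q=p'/(p(1)-p(-1))$ is a homeomorphism of $\mathcal C_n$ onto $\Pi_n$. In particular, $\mathcal C_n$ is homeomorphic to a closed ball of dimension $n-2$. Its boundary points are exactly those for which $q$ has a zero in $[-1,1]$.
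\end{theorem}

\begin{proof}
The map is a bijection by Theorem \ref{T:poly}(i),(ii).

We first check that $\mathcal C_n$ is compact. If $|\kappa_j|\le R^j$ for all $j$, then the moment-cumulant formula bounds the $j$-th moment of $\rho$ by $(4R)^j$. So $\rho$ is supported in $[-4R,4R]$. Convergence of the vectors $(\kappa_1,\dots,\kappa_n)$ therefore implies weak convergence of the measures to a measure with the limiting cumulants. In particular, $\mathcal C_n$ is closed. If it were unbounded, we could dilate the measures so that $\max_j|\kappa_j|^{1/j}=1$. A limit would then have zero variance and a nonzero cumulant of order at least three, which is impossible.

Next we prove continuity. Consider a convergent sequence in $\mathcal C_n$. We mark the objects attached to its terms by an index $i$, and leave those attached to the limit unmarked. Then $h_i\to h$ locally uniformly on $\C\setminus\{0\}$, and $E_i\to E$ on $\C^+$. We claim that
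\begin{equation}\label{cont}
E_i(x_i)\to E(x)\quad\text{whenever }x_i\to x\text{ in }\R.
\end{equation}
The point $E(x)$ is finite and nonzero. Take a small circle $C$ around it on which $h\ne x$. There is $\delta>0$ such that $|h_i-x|>\delta$ on $C$ for large $i$. Put $N=\{z\in\HH^+:|z-x|<\delta\}$. The connected set $E_i(N)$ then misses $C$. Fix $z\in N\cap\C^+$ with $E(z)$ inside $C$. For large $i$, the point $E_i(z)$ is inside $C$, and hence so is all of $E_i(N)$. This proves \eqref{cont}.

The endpoints $a_i<0<b_i$ are bounded. By Lemma \ref{L:deg}, $E_i(a_i)$ and $E_i(b_i)$ are real critical points of $h_i$. So by \eqref{cont}, if $x$ is a limit point of $(a_i)$ or of $(b_i)$, then $E(x)$ is a real critical point of $h$. This excludes $x\in(a,b)$, where $E(x)$ is not real. It also excludes $x\notin[a,b]$, where $h'(E(x))E'(x)=1$. Since $a<0<b$, we get $a_i\to a$ and $b_i\to b$.

By \eqref{cont} again, the Jordan curves $\Gamma_i$ converge to $\Gamma$ uniformly as parametrized curves. Their exteriors then converge in the sense of kernels, and Carath\'eodory's kernel theorem \cite[Theorem 1.8]{Pom} gives $\Phi_i\to\Phi$ locally uniformly on $\C^-$. Hence $p_i=h_i\circ\Phi_i\to p$ on $\C^-$. The degrees are bounded, so the coefficients converge.

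A continuous bijection defined on a compact set is a homeomorphism. The set $\Pi_n$ is a convex body in an affine space of dimension $n-2$, and its interior consists of the strictly positive densities. By invariance of domain, interior points correspond to interior points.
\end{proof}

\subsection{Computing the variance function}
The uniformization in Theorem \ref{T:rat} can be replaced by linear algebra. Let $T_j$ be the Chebyshev polynomials. For functions on $[-1,1]$ with expansions $f=\sum f_jT_j$ and $g=\sum g_jT_j$, put
$$\langle f,g\rangle=\sum_{j\ge1}jf_jg_j,\qquad \|f\|^2=\langle f,f\rangle.$$
This is the $H^{1/2}$ seminorm, whose role in welding is well known; see \cite{NS}. By Theorem \ref{T:poly}(ii) it is enough to treat the case $p(\pm1)=\pm1$.

\begin{theorem}\label{T:ls}
Let $p$ be a polynomial that increases on $[-1,1]$, with $p(\pm1)=\pm1$. Among the polynomials $f=\sum_{j=1}^Nf_jT_j$, let $u_N$ be the one that minimizes
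$$\|f\|^2+\|f\circ p-T_1\|^2.$$
As $N\to\infty$, the $j$-th Chebyshev coefficient of $u_N$ converges to a number $e_j$. We have $e_1>0$, and the function $E$ attached to $p$ by Theorem \ref{T:poly} satisfies
\begin{equation}\label{Eexp}
E\Big(\frac{\zeta+\zeta^{-1}}2\Big)=\frac2{e_1}\sum_{j\ge1}e_j\zeta^j,\qquad|\zeta|<1.
\end{equation}
\end{theorem}

Since $h$ is the inverse of $E$, a variance function of degree $n$ is obtained from $e_1,\dots,e_{n+1}$ by reversion of the series \eqref{Eexp}.

\begin{proof}
With $z=(\zeta+\zeta^{-1})/2$ and $|\zeta|<1$, expand
$$E(z)=\sum_{j\ge1}\epsilon_j\zeta^j,\qquad\Phi(z)=\frac\lambda\zeta+\sum_{j\ge0}c_j\zeta^j.$$
The coefficients are real, $\epsilon_1=2$ and $\lambda>0$. At the point $\cos\vartheta$, $0<\vartheta<\pi$, boundary values from $\C^+$ correspond to $\zeta=e^{-i\vartheta}$, and those from $\C^-$ correspond to $\zeta=e^{i\vartheta}$. Write $E=u-iy$ on $[-1,1]$. Then, as Fourier expansions,
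$$u=\sum\epsilon_jT_j,\qquad y(\cos\vartheta)=\sum\epsilon_j\sin j\vartheta.$$
By \eqref{weld},
$$u\circ p=\lambda T_1+\sum c_jT_j,\qquad y(p(\cos\vartheta))=\lambda\sin\vartheta-\sum c_j\sin j\vartheta.$$
Thus $y(p(\cos\vartheta))=-\sum g_j\sin j\vartheta$, where $g=u\circ p-2\lambda T_1$.

Let $f$ be a polynomial. We use $T_j'(\cos\vartheta)=j\sin j\vartheta/\sin\vartheta$ and the substitution $x=p(t)$ to get
$$\frac\pi2\langle u,f\rangle=\int_{-1}^1f'(x)y(x)\,dx=\int_{-1}^1(f\circ p)'(t)\,y(p(t))\,dt=-\frac\pi2\langle g,f\circ p\rangle.$$
Put $u^*=u/(2\lambda)$ and $\mathcal B(f_1,f_2)=\langle f_1,f_2\rangle+\langle f_1\circ p,f_2\circ p\rangle$. The last identity becomes
$$\mathcal B(u^*,f)=\langle T_1,f\circ p\rangle.$$
For $\deg f\le N$, these are also the normal equations that define $u_N$. So, modulo constants, $u_N$ is the $\mathcal B$-orthogonal projection of $u^*$ onto the polynomials of degree at most $N$, provided that $\mathcal B(u^*,u^*)<\infty$. It remains to check this finiteness and to approximate $u^*$ by polynomials.

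The local expansions of $E$ in the proof of Theorem \ref{T:poly} show that $u$ is absolutely continuous and that $u'\in L^s[-1,1]$ for some $s>1$. Polynomials are dense in $L^s$, so it suffices to prove that
\begin{equation}\label{Bbound}
\mathcal B(f,f)\le C\|f'\|_{L^s}^2
\end{equation}
for absolutely continuous $f$. Let $\varphi(\vartheta)$ be $f(\cos\vartheta)$ or $f(p(\cos\vartheta))$. Its total variation over a period is $2\|f'\|_{L^1}$. It is H\"older continuous with exponent $\alpha=1-1/s$ and constant at most $C\|f'\|_{L^s}$. Hence
$$\int_0^{2\pi}|\varphi(\vartheta+\tau)-\varphi(\vartheta)|^2\,d\vartheta\le C\|f'\|_{L^s}^2\,\tau^{1+\alpha}.$$
Divide by $\tau^2$ and integrate over $0<\tau<\pi$. By Parseval's identity, the left side becomes comparable to $\|f\|^2$ or to $\|f\circ p\|^2$, respectively. This proves \eqref{Bbound}.

It follows that $\|u_N-u^*\|\to0$. So $e_j=\epsilon_j/(2\lambda)$ and $e_1=1/\lambda$, which gives \eqref{Eexp}.
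\end{proof}

\subsection{Applications}

\begin{example}[Beta densities]\label{Ex:beta}
Let $q$ be proportional to $(1+t)^r(1-t)^s$, with integers $r,s\ge0$, and let $n=r+s+2$. By \eqref{kappa},
$$m^2h'(m)=-1+\sum_{j=2}^n(j-1)\kappa_jm^j.$$
By Lemma \ref{L:deg}, this polynomial has zeros of orders $r+1$ and $s+1$ at $E(a)<0$ and $E(b)>0$. It has no linear term. So after a dilation of $\rho$,
\begin{equation}\label{beta}
\sum_{j=2}^n(j-1)\kappa_jm^j=1-\Big(1+\frac m{r+1}\Big)^{r+1}\Big(1-\frac m{s+1}\Big)^{s+1}.
\end{equation}
For $n\ge3$, this gives explicit boundary points of $\mathcal C_n$. The case $r=s=0$ gives the quadratic variance functions, which thus correspond to the uniform density.
\end{example}

\begin{example}[Degrees three and four]
The set $\Pi_3$ is a segment with endpoints $(1\pm t)/2$. For these, \eqref{beta} gives $\kappa_2=3/4$ and $\kappa_3=\pm1/8$. So the cubic variance functions are those with $27\kappa_3^2\le\kappa_2^3$, in agreement with \cite[Theorem 1.4]{BFM}.

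Up to normalization, the boundary of $\Pi_4$ consists of the arc of squares $(t-t_0)^2$, $|t_0|\le1$, and of two segments that join its ends to $1-t^2$. At the three junctions, \eqref{beta} gives $\kappa_4/\kappa_2^2=1/36$, $1/36$ and $-1/12$. These are the break points in the description of $\mathcal C_4$ in \cite[Corollary 2.5]{CG}.
\end{example}

\section{Extending the domain of means}\label{S:ext}

In this section $\nu$ and $p$ are as in Theorem \ref{T:poly}. Since $\nu$ is centered, $B=A$ and $m_+=E(A)>0$. For $m>m_+$ with $v(m)\ne0$, put $z=h(m)$ and consider the second extension of \cite[Section 4]{BFH},
\begin{equation}\label{Qbar}
\overline Q_m(dx)=\frac{z-m}{z-x}\,\nu(dx)+\Big(1-\int\frac{z-m}{z-x}\,\nu(dx)\Big)\delta_z(dx).
\end{equation}
This is defined when $1/(z-x)$ is $\nu$-integrable. It is then a signed measure of total mass one, and $(z-x)\overline Q_m(dx)=(z-m)\nu(dx)$. Integrating $1$ and $x$ against both sides shows that its mean is $m$ and its variance is $v(m)$. The question is when it is defined and positive.

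\begin{theorem}\label{T:ext}
\begin{enumerate}
\item[(i)] Let $m>m_+$ and $v(m)\ne0$. Then $\overline Q_m$ is a probability measure if and only if $v(m)>0$ and $h(m)\ge A$.
\item[(ii)] Suppose that $v(m_+)>0$. Then $A=p(1)$, and $\Phi$ maps $(1,\infty)$ increasingly onto $(m_+,\infty)$. For $m=\Phi(t)$ the atom in \eqref{Qbar} is at $p(t)$, and the condition $h(m)\ge A$ reads $p(t)\ge p(1)$.
\item[(iii)] $\overline Q_m$ is a probability measure for all $m$ in some interval $(m_+,m_++\varepsilon)$ if and only if $v(m_+)>0$ and $p'$ vanishes to even order, possibly zero, at $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Note that $z-m=v(m)/m$. Suppose that $z>m$ and $z\ge A$. If $z>A$, then the first term of \eqref{Qbar} is positive, and the atom has mass
$$1-(z-m)G(z)=G(z)\,(m-E(z)).$$
This is positive because $E(z)<m_+<m$. If $z=A$, then $A>m_+$, so $G(A+)=1/(A-m_+)$ is finite and the same computation applies.

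Conversely, suppose that $\overline Q_m$ is a probability measure. Then $(z-m)/(z-x)>0$ for $\nu$-almost every $x$. If $z>m$, this forces $z\ge A$. If $z<m$, it forces $x>z$ almost everywhere, so $z<0$. Jensen's inequality then gives
$$\int\frac{m-z}{x-z}\,\nu(dx)\ge\frac{m-z}{-z}>1,$$
so the atom has negative mass, which is a contradiction.

(ii) We have $v(m_+)=m_+(A-m_+)\ge0$. By Proposition \ref{P:cut}(iv), either $A=p(1)$, or $A$ is an atom of $\nu$ with $E(A)=A$. In the second case $v(m_+)=0$. So $A=p(1)$, and $m_+=\Phi(1)$ by \eqref{weld}. On $(1,\infty)$ the map $\Phi$ is real and injective, and it tends to $+\infty$. Finally, $h\circ\Phi=p$.

(iii) The function $h$ decreases on $(0,m_+)$, so $h'(m_+)\le0$. If $v(m_+)=0$, then $h(m)-m$ vanishes at $m_+$ with a negative derivative. Thus $v<0$ just to the right of $m_+$, and by (i) there is no extension. If $v(m_+)>0$, then by (i) and (ii) the extension exists exactly when $p(t)\ge p(1)$ for $t>1$ close to $1$. Since $p'>0$ just to the left of $1$, this means that $p'$ vanishes to even order at $1$.
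\end{proof}

Theorem 4.1 in the October 2012 version of \cite{BFH} asserts that $\overline Q_m$ is a probability measure for as long as $v$ stays positive. The next two examples show that the condition $h(m)\ge A$ cannot be dropped.

\begin{example}
Take $r=s=1$ in Example \ref{Ex:beta}, and choose $\rho$ with $\kappa_1=0$ and $\kappa_2=1$. Then
$$v(m)=1-\frac{m^4}{12},\qquad h'(m)=-\frac{(1-m^2/2)^2}{m^2},\qquad m_+=\sqrt2,\qquad A=\frac{4\sqrt2}3.$$
For $\sqrt2<m<12^{1/4}$ the variance function is positive. However, $h(m)$ lies inside the support of $\nu$, and the density in \eqref{Qbar} changes sign.
\end{example}

\begin{example}
Let $N\ge1$ and $1<t_1<\dots<t_{2N}$, and put
$$p(t)=\beta+(t-1)\prod_{i=1}^{2N}(t_i-t).$$
This polynomial increases on $[-1,1]$, because $\beta-p$ is a product of nonnegative decreasing factors there. Since $h\circ\Phi=p$, the function $h$ grows like a positive multiple of $m^{2N+1}$. Changing $\beta$ adds a constant to $h$ and leaves $\Phi$ unchanged. So for large $\beta$ we have $v>0$ on all of $(0,\infty)$. By Theorem \ref{T:ext}, $\overline Q_{\Phi(t)}$ is then a probability measure exactly for
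$$t\in(1,t_1]\cup[t_2,t_3]\cup\dots\cup[t_{2N},\infty).$$
Thus the extended domain of means can have any finite number of gaps, even though the variance function is positive throughout.
\end{example}

\end{document}
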